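# Reference-based kurtosis maximization with two or more inner steps can converge to a saddle point from most initializations

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the scheme of Castella and Moreau for blind source extraction. It maximizes the kurtosis contrast by making $l_{\max}$ exact line searches on a reference-based contrast between two updates of the reference. The scheme is monotonic and all local maxima of the contrast are separating, so it has been expected to separate apart from negligible exceptions. We disprove this for every finite $l_{\max}\ge2$, with identically distributed i.i.d. sources and noise-free, invertible, instantaneous mixtures that are not prewhitened.

We first construct real and complex mixtures of growing size on which, with exact statistics, a uniformly random initialization leads to a strict saddle point with probability tending to one. The limit output is an equal-power sum of arbitrarily many sources. We then show, in the real case, that attraction of an open set of initializations already occurs with three sources for odd $l_{\max}$, and five for even $l_{\max}$. This second result survives all small perturbations of the channel and of the statistics. The case $l_{\max}=1$ is not settled.

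*Index Terms*—blind source separation, kurtosis, reference signal, exact line search, strict saddle point, counterexample

## I. INTRODUCTION

### A. Generalities

Blind source separation aims at recovering independent signals from their mixtures alone. A standard approach extracts one source at a time, with a multi-input/single-output (MISO) filter that maximizes a kurtosis contrast. For an invertible noise-free mixture, every local maximum of this contrast is separating [2]–[4]. A local ascent method should therefore suffice.

Reference-based contrasts [5] replace two arguments of the cumulant by a fixed signal, which makes the problem quadratic. Castella and Moreau [1], [6] used them to maximize the kurtosis itself. Their practical algorithm, **Alg.2**, makes $l_{\max}$ gradient steps with exact line search and then replaces the reference by the current output. For i.i.d. sources with cumulants of one sign, they prove that the contrast increases monotonically and, for $l_{\max}=1$, that limit points are stationary. Since the non-separating stationary points are unstable, they conclude that their methods separate in practice [1, Secs. III-C and VII]. The natural improvement of their result would be a theorem of almost sure separation from a random initialization.

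Later work points in that direction. The attracting fixed points of kurtosis-based FastICA are separating [7]. Strict saddles are almost surely avoided by many first-order methods with a small constant step [8], with suitable preset step sequences [9], or with a stabilized Armijo rule [10], although escape can be slow [11]. The failures closest to ours that we know of are of other kinds. The contrast itself may have spurious optima when the sources are cyclostationary [12]. An exceptional step size may send an open set onto a saddle [10, Remark 6]. A saddle of a nonsmooth problem may attract when strict complementarity fails [13].

We show that almost sure separation fails for **Alg.2** under the assumptions of [1]. For every finite $l_{\max}\ge2$, we give:

- channels on which the probability of separation tends to zero, and the limit of the contrast is an arbitrarily small fraction of its maximum,
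- open sets of small real channels on which a nondegenerate saddle attracts an open set of initializations, even when the cumulants are estimated from a long record.

The constructions use the classical two-step zigzag of steepest descent, analyzed by Akaike [14]. Here the zigzag imposes step sizes that stabilize the unstable directions of the saddle.

Section II gives the model, and Section III the algorithm and the results. Section IV explains the mechanism and Section V works out a three-source example. Section VI concludes. The proofs of the two main results are in Appendices A and B.

### B. Notations

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\iota^2=-1$. Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|w\|_R^2=w^HRw$. For a vector $u$, $|u|^2$ is the vector of squared moduli. The all-ones vector is $\mathbf 1$. We write $l=l_{\max}$ and omit the time index of signals.

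## II. MODEL AND ASSUMPTIONS

### A. Mixture

The observations are
$$\mathbf x=M\mathbf s,\tag{1}$$
where $M\in\mathbb K^{N\times N}$ is invertible. This is the model of [1] with a channel and a separator of length one. As in [1], no whitening is applied. A separator $w$ has output $w^H\mathbf x=(Gw)^H\mathbf s$, where $G=M^H$. The covariance matrix is $R=G^HG$.

### B. Assumption on the sources

**H.** The sources are mutually independent i.i.d. sequences with zero mean, unit variance and a common fourth-order cumulant $\kappa\neq0$.

This implies assumptions A1–A3 of [1]. The source laws are otherwise arbitrary: binary and QAM4 sources are allowed.

## III. SEPARATION METHOD AND MAIN RESULTS

### A. Contrast function

The cumulant matrix associated with a reference filter $v$ is $C(v)=G^H\operatorname{diag}(|Gv|^2)G$. The reference-based contrast and the kurtosis contrast are
$$\mathcal I(w,v)=\kappa^2\left(\frac{w^HC(v)w}{\|w\|_R^2\|v\|_R^2}\right)^2,\qquad \mathcal J(w)=\mathcal I(w,w).\tag{2}$$
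If $g=Gw$ has unit norm, then $\mathcal J=\kappa^2(\sum_i|g_i|^4)^2$. The maximum $\kappa^2$ is attained exactly at separation.

For $2\le p<N$, we call $w$ a *$p$-mixture* if its normalized output is
$$p^{-1/2}(e^{\iota\phi_1}s_1+\dots+e^{\iota\phi_p}s_p).$$
Such a point is stationary, with $\mathcal J=\kappa^2/p^2$. It is a strict saddle. Indeed, moving power $\varepsilon$ from $s_2$ to $s_1$ increases $\sum_i|g_i|^4$ by $2\varepsilon^2$, while moving a little power to an unused source decreases it.

### B. Optimization algorithm

> **Algorithm Alg.2** [1]. Choose $v_0$. For $i=0,1,\dots$:
>
> 1. Set $w=v_i$.
> 2. Repeat $l$ times: replace $w$ by the maximizer of $\mathcal I(\cdot,v_i)$ on the line $\{w+\alpha\nabla_1\mathcal I(w,v_i):\alpha\in\mathbb R\}$, and normalize it to unit output power.
> 3. Set $v_{i+1}=w$.

Here $\nabla_1$ is the gradient in the first argument. The line search is global over real $\alpha$, as implemented in [1, Sec. V-B]. We call steps 1–3 an *outer iteration*. Separators are identified up to a nonzero scalar factor, and convergence is meant in this sense. On the convergent runs described below, every line search has a unique solution.

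### C. Main results

*Proposition 1:* Assume H. Fix $l\ge2$ and $p\ge2$, with $p$ odd if $\mathbb K=\mathbb C$. There is a sequence of invertible matrices $M_N\in\mathbb K^{N\times N}$, with $N\to\infty$ and condition number $O(N^{1/(8l-1)})$, that has the following property. If **Alg.2** is run with exact statistics and $v_0$ is uniform on the unit sphere, then
$$\mathbb P\{(v_i)\text{ converges geometrically to a }p\text{-mixture}\}\longrightarrow1 .$$

*Proposition 2:* Assume H, $\mathbb K=\mathbb R$ and $l\ge2$. Let $N\ge3$ if $l$ is odd, and $N\ge5$ if $l$ is even. There are an invertible $M_0\in\mathbb R^{N\times N}$ and a nonempty open set $V\subset\mathbb R^N$ with the following property. Suppose that **Alg.2** is run with a covariance matrix and a symmetric fourth-order cumulant tensor close enough to those of $M_0\mathbf s$. Then, from every $v_0\in V$, it converges geometrically to a nondegenerate saddle point of the corresponding contrast. In particular:

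(i) for the exact statistics of every $M$ near $M_0$, the limit output is $\pm(s_1+s_2)/\sqrt2$;

(ii) for the empirical statistics of $M_0\mathbf s$, the conclusion holds with probability tending to one as the record length grows, and the saddle tends in probability to the $2$-mixture.

### D. Comments

These results do not contradict the propositions proved in [1]: along our runs the contrast increases and the limit is stationary. They show that "stationary" cannot be improved to "separating" for **Alg.2**. By Proposition 1, there is no positive lower bound, valid for all channels, on the probability of separation or on the expected limit of $\mathcal J/\max\mathcal J$. A fixed number of random restarts does not change this.

The two propositions are complementary. The channels of Proposition 1 are specially structured, and we do not claim that they can be perturbed. The set $V$ of Proposition 2 may be small, but the failure is robust. Since the algorithm commutes with rotations of the sensor space, $V$ can be made to contain any prescribed nonzero initialization, such as the center spike used in [1].

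The failure comes from the incomplete inner maximization. For almost every $v$, the vector $|Gv|^2$ has a unique largest entry, so the global maximizer of $\mathcal I(\cdot,v)$ is separating (see [5]). With two real sources, a search line covers all directions but one, so its maximizer is global. Three sources are therefore the minimum in Proposition 2.

## IV. CONVERGENCE TO A SADDLE POINT

### A. The line search

For a reference $v$ and a current separator $w$, define
$$F=\frac{w^HC(v)w}{w^HRw},\qquad D=R-\frac{C(v)}F,\qquad d=-Dw.\tag{3}$$
When $F>0$, the vector $d$ is a positive multiple of $\nabla_1\mathcal I$, and $w^Hd=0$. The matrix $D$ is unaffected by rescaling $v$ or $w$. The next lemma is a convenient form of the quadratic step equation of [1, App. C].

*Lemma 1:* Let $F>0$ and $d\neq0$. Put $\mu=d^HDd/\|d\|^2$, $r_0=\|w\|_R^2$, $r_1=\operatorname{Re}d^HRw$ and $r_2=\|d\|_R^2$. Let $\nu$ be the larger root of
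$$\nu^2-\mu\nu=(\mu r_1+r_2)/r_0.\tag{4}$$
If $\nu\ne0$, the line search has the unique solution $w+d/\nu$. If $\mu\ge0$, then
$$|\nu-\mu|\le\|d\|_R/\|w\|_R.\tag{5}$$

*Proof:* Since $w^HDw=0$ and $d^HDw=-\|d\|^2$, we have for real $\sigma$
$$\frac{F(\sigma w+d)}{F(w)}-1=\frac{\|d\|^2(2\sigma-\mu)}{r_0\sigma^2+2r_1\sigma+r_2}.$$
The denominator is positive, and the critical points are the roots of (4). The function vanishes at infinity and has the sign of $2\sigma-\mu$, so its unique maximum is at the larger root. That root equals $\mu/2+\|d+\mu w/2\|_R/\|w\|_R$, which gives (5). ∎

### B. A family of channels and its local model

Write separators as $(t,\xi)\in\mathbb K\times\mathbb K^{N-1}$. All our channels have the form
$$G(t,\xi)=\left(\frac{Wt}{\sqrt p}\mathbf 1+U\xi,\ S\xi\right)\in\mathbb K^p\times\mathbb K^{N-p},\tag{6}$$
where $W\ge1$, $\mathbf 1^HU=0$, and $\xi\mapsto(U\xi,S\xi)$ is injective. Then $G$ is invertible and $e_0=(1,0)$ is a $p$-mixture. Define the real-linear maps
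$$A=S^HS,\qquad B\xi=2U^H\operatorname{Re}(U\xi),\qquad H=B-A.$$

*Lemma 2:* Let $v=(1,\xi)$, $w=(1,\eta)$ and $r=\|\xi\|+\|\eta\|$. For small $r$, we have $F>0$, the functions $D$ and $d$ have bounded derivatives up to order two in $(\xi,\eta)$, and
$$D=0\oplus A+O(r),\qquad d=(0,B\xi-A\eta)+O(r^2).\tag{7}$$
Moreover, $\|d\|_R/\|w\|_R=O(\|d\|)$. The neighborhood and the constants depend only on $p$, $\|U\|$ and $\|S\|$, and not on $W$ or $N$.

*Proof:* Put $u=U\xi$, $\varepsilon=\sqrt p/W$ and $\Xi=R-\varepsilon^2C(v)$. We have $R=W^2\oplus(U^HU+A)$. Using $\mathbf 1^HU=0$, the blocks of $\Xi$ are
$$\Xi_{00}=-\|u\|^2,\qquad \Xi_{10}=-B\xi-\varepsilon U^H|u|^2,$$
$$\Xi_{11}=A-U^H\operatorname{diag}(2\varepsilon\operatorname{Re}u+\varepsilon^2|u|^2)U-\varepsilon^2S^H\operatorname{diag}(|S\xi|^2)S.$$
These are polynomials in the real coordinates of $\xi$, whose derivatives are uniformly bounded in operator norm. With $f=w^H\Xi w/w^HRw$, we have $\varepsilon^2F=1-f$ and $D=(\Xi-fR)/(1-f)$. Now $w^H\Xi w=O(r^2)$, $\|R\|=O(W^2)$ and $w^HRw\ge W^2$. Hence $f$ and $fR$ are $O(r^2)$ and have uniformly bounded derivatives. All claims follow. ∎

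By (7), the Hessian of $\xi\mapsto\mathcal J(1,\xi)$ at $0$ is a positive multiple of $H$. Equations (5) and (7) lead to the following *local model* of an outer iteration:
$$\eta_0=\xi,\quad\gamma_j=B\xi-A\eta_j,\quad\nu_j=\frac{\gamma_j^HA\gamma_j}{\|\gamma_j\|^2},\quad\eta_{j+1}=\eta_j+\frac{\gamma_j}{\nu_j},\quad T(\xi)=\eta_l.\tag{8}$$
Whatever the positive numbers $\nu_j$ are, the recursion gives $\gamma_j=q_j(A)H\xi$ and
$$\eta_l=(I+K(A)H)\xi,\qquad q_j(x)=\prod_{i<j}\Big(1-\frac x{\nu_i}\Big),\qquad K(x)=\frac{1-q_l(x)}x.\tag{9}$$
Here $K$ is a polynomial, with $K(0)=\sum_j1/\nu_j>0$.

### C. Stabilization of the unstable directions

If $l=1$, then $K$ is a positive constant and the model expands every unstable direction of $H$. If $l\ge2$, then $K$ can be negative at an eigenvalue $a$ of $A$. Coupling an unstable direction to this eigenvalue can suppress both directions.

*Lemma 3:* Let $a>0$ and $K_i=\operatorname{diag}(\tau_i,k_i)$ for $i=0,1$, with $\tau_i>0$. Suppose either that $K_0=K_1$ and $k_0<0$, or that $k_0k_1<0$. Then there is $b=(b_0,b_1)\in\mathbb R^2$, with $b_0\ne0$, such that
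$$(I+K_1H_c)(I+K_0H_c),\qquad H_c=bb^T-\operatorname{diag}(0,a),$$
is nilpotent. In the first case, $I+K_0H_c$ itself is nilpotent for
$$b_0^2=\frac1{\tau_0a|k_0|},\qquad b_1^2=a+\frac{2+\tau_0b_0^2}{|k_0|}.\tag{10}$$

*Proof:* We have $\det H_c=-ab_0^2$. Under (10), $K_0H_c$ has trace $-2$ and determinant $1$, which proves the first case.

In the second case we may assume $k_0<0<k_1$, since reversing the product preserves nilpotency. Put $g=b_0^2$, $e=b_1^2-a$ and $Q=1-ak_0>1$. Then $\det(I+K_0H_c)=1+\tau_0Qg+k_0e$, which vanishes for $e=(1+\tau_0Qg)/|k_0|>0$. The trace of the product is
$$(1+\tau_0g)(1+\tau_1g)+(1+k_0e)(1+k_1e)+g(e+a)(\tau_0k_1+\tau_1k_0).$$
With this choice of $e$, the trace is a quadratic in $g$. Its constant term is $1$, and its leading coefficient is $(1-Q)\tau_0(\tau_1+k_1\tau_0Q/|k_0|)<0$. It therefore has a positive root, at which the trace and the determinant both vanish. ∎

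The algorithm chooses its own steps, so we must make it choose those needed in Lemma 3. For this we add two groups of sources of different powers. If they dominate the gradient, the line search zigzags between them and $\nu_j$ alternates between two values. They keep dominating, because these steps suppress the other directions. When the groups are large, the law of large numbers makes the two values nearly independent of the random initialization. Appendix A turns this outline into a proof.

## V. AN EXAMPLE WITH THREE SOURCES

For odd $l$, the adaptivity of the step can stabilize the saddle without additional sources. Let $l=2m+1\ge3$, $\mathbb K=\mathbb R$, $c>2$ and
$$M=\begin{pmatrix}1&1&0\\ 1/2&-1/2&0\\ c/2&-c/2&1\end{pmatrix}.\tag{11}$$
This is (6) with $p=2$, $A=\operatorname{diag}(0,1)$ and $B=bb^T$, where $b=(1,c)$.

Write $\xi=(z,y)$ and $u=z+cy$. Suppose that $u>0$ and $y=(c+\sigma)u$ with $\sigma>0$. In (8), the gradients alternate between $u(1,-\sigma)$ and $u(1,1/\sigma)$. The corresponding steps $1/\nu_j$ are $1+\sigma^{-2}$ and $1+\sigma^2$. Summing the $l$ steps gives $y^+=(c-1/\sigma)u$ and $u^+=\Gamma u$, where
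$$\Gamma=1+\Big(\sigma+\frac1\sigma\Big)\Big(m\sigma+\frac{m+1}\sigma-c\Big).$$
Consequently,
$$\sigma^+=\sigma-\frac{(\sigma+1/\sigma)(c+\sigma)}\Gamma\,\psi(\sigma),\qquad \psi(\sigma)=m\sigma+\frac{m+1}\sigma+\frac1{c+\sigma}-c.\tag{12}$$
At a zero of $\psi$ we have $c>1/\sigma$, and $\Gamma=(c-1/\sigma)/(c+\sigma)\in(0,1)$.

The function $\psi$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Its minimum decreases strictly with $c$. It is positive at $c=2$ and negative for large $c$, so it vanishes at some $c_*>2$. For $c>c_*$, the larger zero $\sigma_c$ satisfies $\psi'(\sigma_c)>0$, and $\psi'(\sigma_c)\to0$ as $c\downarrow c_*$. For $c$ slightly above $c_*$, the derivative of the map (12) at $\sigma_c$ thus lies in $(0,1)$. A whole sector of directions is attracted to a ray, along which the model contracts to the saddle. Lemma 6 in Appendix B transfers this to the actual algorithm.

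For $l=3$, an explicit choice is
$$c=\frac{4+\sqrt{205}}6,\qquad \sigma_c=\frac32.$$
The derivative of (12) is then about $-0.18$, and $\Gamma\approx0.524$. The matrix (11) has condition number below $9$. For all small $\varepsilon>0$, **Alg.2** converges to the output $(s_1+s_2)/\sqrt2$ from a neighborhood of
$$v_0=\big(1,\ \varepsilon(1-c(c+3/2)),\ \varepsilon(c+3/2)\big).$$

## VI. CONCLUSION

Monotonic ascent, exact line searches and the absence of spurious maxima do not together guarantee separation. For every finite $l_{\max}\ge2$, there are unwhitened instantaneous channels on which **Alg.2** returns an equal-power mixture of many sources with probability close to one. In the real case, failure on an open set of initializations also occurs in small dimension and is stable under estimation errors.

A theorem of almost sure separation must therefore restrict the channel or modify the algorithm. Our constructions give no information about $l_{\max}=1$, about prewhitened data, or about the frequency of failure on randomly drawn channels.

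## APPENDIX A
## PROOF OF PROPOSITION 1

### A. A limit iteration

Let $Z$ be a standard Gaussian variable in $\mathbb K$, circular if complex, with $\mathbb E|Z|^2=1$. Consider pairs $f=(f',f'')$ whose entries are $Z$ times a real polynomial in $|Z|^2$, with the $L^2$ inner product. For $0\le\lambda<1$, define the multiplication operators
$$\bar R=\operatorname{diag}(\lambda,1),\qquad\bar C=\operatorname{diag}(\lambda^2|Z|^2,|Z|^2).$$
Starting from $(Z,Z)$, make $l-1$ steps $f\leftarrow f+d/\nu$, using (3) and (4) with $\bar R$ and $\bar C$.

For $\lambda=0$, we have at each step $F>0$, $d'=0$ and $d''=(|Z|^2/F-1)f''\ne0$. Also $r_1=0$ and $r_2>0$, so $\nu>0$. The new $f''$ has higher degree and is nonzero. By continuity, all these steps have $F>0$, $d\neq0$ and $\nu>0$ for small $\lambda>0$.

Let $f$ be the last iterate and $\bar d$ its direction (3). Since $\langle\bar d,f\rangle=0$, we may define
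$$\bar\nu=-\frac{\langle\bar d,\bar Rf\rangle}{\langle f,\bar Rf\rangle}=\frac{(1-\lambda)\langle\bar d',f'\rangle}{\langle f,\bar Rf\rangle},\qquad Y=\bar d+\bar\nu f.\tag{13}$$
As $\lambda\to0$, we have $f'\to Z$ and $\bar d'/\lambda\to-Z$, while $f''$ and $\bar d''$ have nonzero limits. Thus $\bar\nu/\lambda\to-c_0$ for some $c_0>0$. It follows that $Y'/\lambda\to-(1+c_0)Z$ and that $Y''$ has a nonzero limit. For small $\lambda>0$, therefore, $\bar\nu\ne0$ and
$$\theta_*=\lambda\|Y'\|/\|Y''\|>0,$$
and $\theta_*\to0$ as $\lambda\to0$. Put
$$\bar\mu(\theta)=\frac{1+\lambda\theta^2}{1+\theta^2},\qquad\mu_0=\bar\mu(\theta_*),\qquad\mu_1=\bar\mu(1/\theta_*)=1+\lambda-\mu_0.$$
Both numbers lie in $(\lambda,1)$. As $\lambda\to0$, $\mu_0\to1$ and $\mu_1\to0$.

### B. The channel

Call $(\nu_j)=(\mu_0,\mu_1,\mu_0,\mu_1,\dots)$ the *ideal sequence*. Let $q^{(0)},K^{(0)}$ be the polynomials $q_l,K$ of (9) for its first $l$ terms. Let $q^{(1)},K^{(1)}$ be those for the next $l$ terms.

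- If $l$ is even, take $a=3$. The two pairs coincide and $q^{(0)}(a)\ge2^l$, so $K^{(0)}(a)<0$.
- If $l=2m+1\ge3$, take $a=1/2$. As $\lambda\to0$, we have $1-a/\mu_0\to1/2$ and $1-a/\mu_1\to-\infty$. The latter factor occurs $m$ times in $q^{(0)}(a)$ and $m+1$ times in $q^{(1)}(a)$. For small $\lambda$, one of these values exceeds $1$ and the other is negative. Hence $K^{(0)}(a)K^{(1)}(a)<0$.

Fix such a small $\lambda$. Apply Lemma 3 to $K_i=\operatorname{diag}(K^{(i)}(0),K^{(i)}(a))$ to obtain $b_0,b_1$.

Let the columns of the real matrix $E$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^p$. Write
$$\xi=(\zeta,y),\qquad\zeta=(z,h),\qquad y=(y',y'')\in\mathbb K^n\times\mathbb K^n,$$
with $z\in\mathbb K^{p-1}$. In the real case, let $h\in\mathbb R^{p-1}$ and $\Phi h=h$. In the complex case, let $h\in\mathbb C^{(p-1)/2}$ and $\Phi h=(h,-\iota h)$. With $\Lambda=\lambda I_n\oplus I_n$, define (6) by
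$$U\xi=\frac{E(b_0z+b_1\Phi h)}{\sqrt2},\qquad S\xi=(\sqrt a\,h,\ \Lambda^{1/2}y),\qquad W=n^{1/(8l-1)}.\tag{14}$$
The matrix $G$ is square and invertible, and $N-2n$ is constant. Its singular values are $W$ and finitely many positive values independent of $n$. This proves the bound on the condition number. Also, $G$ is block diagonal with respect to the *core* $(t,\zeta)$ and the *bulk* $y$. Hence so are $R$, $C(v)$ and $D$. We mark the two blocks by subscripts $c$ and $y$.

Use $\operatorname{Re}z$, $\operatorname{Re}\Phi h$ and $\operatorname{Im}z$ as real orthonormal coordinates for $\zeta$, the last being absent in the real case. On each pair $((\operatorname{Re}z)_i,(\operatorname{Re}\Phi h)_i)$, the maps $A$ and $B$ act as $\operatorname{diag}(0,a)$ and $bb^T$. Both vanish on $\operatorname{Im}z$. A nilpotent $2\times2$ matrix has square zero, so (9) and Lemma 3 give the following fact.

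**(P)** Four outer iterations of the linear recursion (8), run with the ideal sequence, act on $\zeta$ as the orthogonal projection $\Pi$ onto the coordinates $\operatorname{Im}z$. In the real case, $\Pi=0$.

For $y''\ne0$, put $\theta(y)=\lambda\|y'\|/\|y''\|$.

### C. The first outer iteration

In this subsection, $O(\cdot)$ and limits are in probability as $n\to\infty$. The notation $\asymp$ means that both ratios are bounded in probability.

*Lemma 4:* With probability tending to one, $v_1$ is well defined and proportional to some $(1,\zeta,y)$, where
$$\|\zeta\|=O(W^{-2}),\qquad\|y\|\asymp W^{-1/2},\qquad\theta(y)\to\theta_*.$$

*Proof:* By scale invariance, we may take as reference a standard Gaussian vector $(X,Z_c,Z_1,\dots,Z_{2n})$. As first inner iterate $w_0$, we take $n^{-1/2}$ times this vector. We omit normalizations.

The bulk block of $C$ is $\operatorname{diag}(\Lambda_{ii}^2|Z_i|^2)$. In the core, the vector of the first $p$ entries of $|Gv|^2$ is $W^2|X|^2\mathbf 1/p+O(W)$. Since $U^H\mathbf 1=0$, this gives $C_c=(W^4|X|^2/p)e_0e_0^T+O(W^2)$. As long as $F\asymp1$, we obtain
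$$-D_c=W^4\Big(\frac{|X|^2}{pF}e_0e_0^T+O(W^{-2})\Big).\tag{15}$$

We claim that, for $0\le j\le l-1$, the inner iterate $w_j=(t_j,\zeta_j,y_j)$ has two properties.

(a) $|t_j|\asymp W^{4j}n^{-1/2}=W^{4(j-l)+1/2}$ and $\|\zeta_j\|=O(|t_j|)$.

(b) In each half of the bulk, the $i$th entry of $y_j$ is $n^{-1/2}Z_i$ times a polynomial in $|Z_i|^2$ of degree at most $j$. Its coefficients are common to that half, and converge to those of the $j$th iterate of Subsection A.

Both hold for $j=0$. Assume them for some $j\le l-1$. The core of $w_j$ is $O(W^{-7/2})$, so it contributes $O(W^{-3})$ to the quadratic forms defining $F$. The bulk contributions are polynomials in the coefficients and in finitely many empirical moments of the $Z_i$. By the law of large numbers, $F$ tends to its positive value in the limit iteration. The bulk of $d$ then has the form described in (b), with degree at most $j+1$ and the corresponding limit. By (15),
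$$|d_t|\asymp W^4|t_j|,\qquad\|d_\zeta\|=O(W^2|t_j|).\tag{16}$$
If $j\le l-2$, the core of $d$ is also $O(W^{-7/2})$. It is negligible in $\mu$, $r_1$ and $r_2$. So $\nu$ tends to its positive value in the limit iteration, and (a), (b) hold for $j+1$.

At the last step, $j=l-1$, (16) gives $|d_t|\asymp W^{1/2}$ and $\|d_\zeta\|=O(W^{-3/2})$. The bulk of $d$ is $O(1)$. By (15), $\mu$ is negative with probability tending to one, and $|\mu|\asymp W^4$. Moreover $r_2=O(W^3)$, and the core contributes $O(W^{2+1/2-7/2})=O(W^{-1})$ to $r_1$. Dividing (4) by $|\mu|$ and using (13), we get
$$\nu+\frac{\nu^2}{|\mu|}=-\frac{r_1}{r_0}+O(W^{-1})\longrightarrow\bar\nu.$$
The larger root therefore tends to $\bar\nu\ne0$. (This step is negative, which the line search over $\mathbb R$ allows.)

The new separator is proportional to $d+\nu w_{l-1}$. Its first entry has modulus $\asymp W^{1/2}$, and its $\zeta$-part is $O(W^{-3/2})$. The norms of its two bulk halves tend to $\|Y'\|$ and $\|Y''\|$. Dividing by the first entry proves the lemma. ∎

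### D. The following iterations

Let $\mathcal N$ be the set of $\zeta$ near $0$ for which $(1,\zeta,0)$ is a $p$-mixture. It is defined by $h=0$ and by the equality of the moduli of the entries of $\mathbf 1+\sqrt{p/2}\,b_0Ez/W$. The linearized equations are $h=0$ and $\operatorname{Re}z=0$, and they are independent. Hence $\mathcal N$ is the dilation by $W$ of a fixed smooth manifold, whose tangent space at $0$ is the range of $\Pi$. In the real case, $\mathcal N=\{0\}$.

For $\xi=(\zeta,y)$ with $y''\ne0$, define
$$\delta=\operatorname{dist}(\zeta,\mathcal N),\qquad\beta=\|\xi\|+\frac\delta{\|y\|}+|\theta(y)-\theta_*|.$$

*Lemma 5:* There is $\beta_*>0$, independent of $n$, such that **Alg.2** converges geometrically to a $p$-mixture from every $(1,\xi)$ with $\beta\le\beta_*$.

*Proof:* All constants below are deterministic and independent of $n$. Put $s=\|y\|$ and $e=\delta/s+s\le\beta$. Let $\zeta^*$ be a nearest point of $\mathcal N$, so that $\|\zeta^*\|\le2\beta$. After each step we normalize the first coordinate to $1$.

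*One step.* We follow $4l$ inner steps by induction. The hypothesis at step $j$ has two parts. First, the reference $(1,\zeta_v,y_v)$ and the iterate $(1,\zeta_w,y_w)$ have $\zeta$-parts within $O(\delta+s^2)$ of $\zeta^*$, and bulk norms comparable to $s$. Second, $\theta(y_w)=\theta(y)^{(-1)^j}+O(e)$.

The core $d_c$ of the direction is an even function of $(y_v,y_w)$. It vanishes when $v=w=(1,\zeta^*,0)$. By Lemma 2, its derivative there is within $O(\beta)$ of its derivative at the origin. Taylor's formula gives
$$d_c=\big(0,\ B(\zeta_v-\zeta^*)-A(\zeta_w-\zeta^*)\big)+O(\beta\delta+s^2).\tag{17}$$
In the bulk, $D_y=\Lambda-C_y/F=\Lambda+O(s^2)$, so $d_y=-\Lambda y_w+O(s^3)$. In particular, $\|d_c\|/\|d_y\|=O(e)$. Since $D$ is bounded, $\mu=\bar\mu(\theta(y_w))+O(e)$, which is positive for small $\beta$. Then (5) and Lemma 2 give
$$\nu=\bar\mu(\theta(y_w))+O(e).$$
Thus $\nu$ is within $O(\beta)$ of its ideal value. The normalization divides by $1+d_t/\nu=1+O(\beta\delta+s^2)$. The new bulk is therefore
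$$\big(I-\Lambda/\bar\mu(\theta(y_w))\big)y_w+O(es).$$
We have $(\bar\mu(\theta)-\lambda)/(1-\bar\mu(\theta))=\theta^{-2}$, and $\theta(y_w)$ is close to $\theta_*$ or $1/\theta_*$. So both halves of the new bulk have norms comparable to $s$, and its ratio $\theta$ is $1/\theta(y_w)+O(e)$. Together with (17), this closes the induction.

*Four outer iterations.* By (17), $\zeta_w-\zeta^*$ follows the linear recursion with the ideal sequence, up to an error $O(\beta\delta+s^2)$. By (P), the final value $\zeta^+$ satisfies
$$\zeta^+-\zeta^*=\Pi(\zeta-\zeta^*)+O(\beta\delta+s^2).$$
The vector $\zeta-\zeta^*$ is normal to $\mathcal N$ at $\zeta^*$, where the tangent space is within $O(\beta)$ of the range of $\Pi$. So the first term is $O(\beta\delta)$.

Since $\mu_0+\mu_1=1+\lambda$, two ideal steps multiply both halves of the bulk by the same number $\pi_*=(1-\lambda/\mu_0)(1-\lambda/\mu_1)\in(0,1)$. With $\rho=\pi_*^{2l}$, we have shown that
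$$\frac{s^+}s=\rho+O(\beta),\qquad\frac{\delta^+}{s^+}=O\Big(\beta\frac\delta s+s\Big),\qquad\theta^+-\theta=O(e).\tag{18}$$
All iterates in these $4l$ steps are within $O(s)$ of $\xi$.

*All iterations.* Choose $\bar\beta>0$ so small that, for $\beta\le\bar\beta$, the estimates above hold and yield
$$0<s^+\le\frac{1+\rho}2\,s,\qquad\frac{\delta^+}{s^+}\le\frac12\frac\delta s+O(s).$$
As long as $\beta\le\bar\beta$, the successive values of $s$ and $e$ decay geometrically. Their sums are $O(\beta_0)$, where $\beta_0$ is the initial value of $\beta$. The total changes of $\xi$ and $\theta$ are then $O(\beta_0)$ as well. Thus $\beta\le c_1\beta_0$ up to and including the next group of four iterations, for a constant $c_1\ge1$. If $\beta_0\le\beta_*=\bar\beta/c_1$, the estimates apply forever. So $\xi$ converges geometrically, while $\delta\to0$ and $y\to0$. The limit is a $p$-mixture. ∎

Since $\delta\le\|\zeta\|$, Lemma 4 shows that the value of $\beta$ at $v_1$ tends to zero in probability. Proposition 1 follows from Lemma 5. ∎

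## APPENDIX B
## PROOF OF PROPOSITION 2

Here $\mathbb K=\mathbb R$, $p=2$ and $W=\sqrt2$. Let $A=0\oplus A'$ with $A'$ positive diagonal, and let $B=bb^T$, where the first entry $b_0$ of $b$ is nonzero. This pair is realized in (6) by $U\xi=(b^T\xi/2)(1,-1)$ and $S=(0,\ A'^{1/2})$. The matrix $H$ is indefinite, and $\det H=b_0^2\det(-A')\ne0$. Hence $e_0$ is a nondegenerate saddle.

### A. Lemma

Call a closed cone $\mathcal K$ with nonempty interior *trapping* if, for all $\xi\in\mathcal K\setminus\{0\}$:

- every $\gamma_j$ in (8), for $j<l$, is nonzero and has $\nu_j>0$;
- $T(\xi)$ lies in the interior of $\mathcal K$;
- $0<\ell(T\xi)<\ell(\xi)$, for a fixed linear form $\ell$.

*Lemma 6:* If the model has a trapping cone, then the channel satisfies the conclusions of Proposition 2. For the unperturbed statistics, every $(1,\xi)$ with $\xi\in\mathcal K\setminus\{0\}$ small enough is attracted to $e_0$.

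*Proof:* Perturb the statistics by at most $\varepsilon$. The matrix $C(v)$ is now obtained by contracting the perturbed tensor twice with $v$ and dividing by $\kappa$. By the implicit function theorem, the contrast has a unique critical direction near $e_0$. It is a nondegenerate saddle at distance $O(\varepsilon)$. A rotation of the sensor space within $O(\varepsilon)$ of the identity brings it back to $e_0$, and the algorithm commutes with this rotation.

For $v$ near $e_0$, the quotient $F$ is at least $-O(\varepsilon)$ at every $w$. It is bounded below by a positive constant for $w$ near $e_0$. On a line through such a point, maximizing $F^2$ is therefore the same as maximizing $F$, and Lemma 1 applies.

The functions $D$ and $d$ depend smoothly on the statistics, and $d$ vanishes at $v=w=e_0$. So (7) becomes
$$D=0\oplus A+O(\varepsilon+r),\qquad d=(0,B\xi-A\eta)+O((\varepsilon+r)r).$$
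On the compact set of unit vectors of $\mathcal K$, the $\|\gamma_j\|$ and $\nu_j$ are bounded away from zero. Applying (5) at each of the $l$ steps, we see that an outer iteration sends a small $\xi\in\mathcal K\setminus\{0\}$ to
$$T(\xi)+O\big((\varepsilon+\|\xi\|)\|\xi\|\big).$$
By homogeneity and compactness, the last two trapping conditions hold with uniform relative margins, and $\ell$ is comparable to the norm on $\mathcal K$. For small $\varepsilon$ and $\ell_0$, the set $\{\xi\in\mathcal K:0<\ell(\xi)<\ell_0\}$ is thus invariant, and $\ell$ decreases geometrically on it.

Take a closed ball in the interior of this set. It stays inside under all small enough rotations. The nonzero multiples of the vectors $(1,\xi)$, with $\xi$ interior to the ball, form the required set $V$.

For $M$ near $M_0$, the $2$-mixture near $e_0$ is stationary, so it is the critical point found above. This proves (i). Statement (ii) follows from the consistency of the empirical moments up to order four. ∎

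### B. Odd $l$

Take $c$ and $\sigma_c$ as in Section V. Since $\sigma_c$ is an attracting fixed point of (12) and $0<\Gamma<1$ there, the sector $\{u>0,\ |\sigma-\sigma_c|\le\varepsilon\}\cup\{0\}$ is trapping for small $\varepsilon$, with $\ell=u$. This settles $N=3$.

### C. Even $l$

For $N=5$, take
$$A=\operatorname{diag}(0,a,1,3),\qquad b=(b_0,b_1,-\delta,3\delta).$$
We will choose $a\ge6$ large, and then $\delta>0$ small. Since $H$ is invertible, we may use $\gamma=H\xi$ as coordinate. The model reads
$$\gamma_0=\gamma,\qquad\gamma_{j+1}=(I-A/\nu_j)\gamma_j,\qquad\gamma^+=\gamma_l+b\sum_{j<l}b^T\gamma_j/\nu_j.\tag{19}$$
We consider the rays through $\gamma=(\delta\omega,1,\theta)$, with $\omega\in\mathbb R^2$ bounded and $\theta$ near $1$.

*Choice of $b_0,b_1$.* At $\delta=0$, the $\nu_j$ alternate between $\mu_0=(1+3\theta^2)/(1+\theta^2)$ and $4-\mu_0$. Let $q_j$ and $K$ be the corresponding polynomials (9), which depend on $\theta$. Then $q_j(1)>0$, and $q_l(1)=q_l(3)=:\rho\in(0,1)$.

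Put $K_c=\operatorname{diag}(\tau,k)=\operatorname{diag}(K(0),K(a))$, and mark values at $\theta=1$ by a star. Since $q_l^*(a)=(1-a/2)^l\ge4$, we have $k^*<0$. Choose $b_c=(b_0,b_1)$ by (10) for $K_c^*$, and set
$$L(\theta)=I+H_cK_c=\operatorname{diag}(1,q_l(a))+b_cb_c^TK_c.$$
With $g=\tau^*b_0^2=1/(q_l^*(a)-1)\le1/3$, we have
$$\operatorname{tr}(H_cK_c)=g\frac\tau{\tau^*}-(2+g)\frac k{k^*},\qquad\det(H_cK_c)=\frac\tau{\tau^*}\frac k{k^*}.$$
As $\theta\to1$, both $\tau/\tau^*$ and $k/k^*=(q_l(a)-1)/(q_l^*(a)-1)$ tend to $1$, uniformly in $a\ge6$. We can therefore fix $\theta_+>1$, independent of $a$ and as close to $1$ as we wish, such that $L/\rho$ has spectral radius at most $1/2$ on $[1,\theta_+]$.

*Expansion of the map.* Write $\gamma_j=x_j(\delta\omega_j,1,\theta_j)$. Consecutive gradients are orthogonal, so
$$\theta_j\theta_{j+1}=-(1+\delta^2\omega_j^T\omega_{j+1}).$$
Also $\nu_j$ differs by $O(\delta^2)$ from its value at $\delta=0$, so $\omega_j=\operatorname{diag}(1,q_j(a))\,\omega/q_j(1)+O(\delta^2)$. As $l$ is even, it follows that
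$$\theta_l=\theta+\delta^2\omega^T\operatorname{diag}(P(0),P(a))\,\omega+O(\delta^4),$$
where
$$P(x)=\theta\sum_{j<l}(-1)^{j+1}\frac{q_j(x)q_{j+1}(x)}{q_j(1)q_{j+1}(1)}.$$
The polynomial $P$ does not depend on $a$. It has degree $2l-1$ and a negative leading coefficient.

Since $K(1)=3K(3)=1-\rho$, the sum in (19) equals $\delta\Delta+O(\delta^3)$, where
$$\Delta=b_c^TK_c\omega+s,\qquad s=(1-\rho)(\theta-1).$$
The third coordinate of $\gamma^+$ is $\rho+O(\delta^2)$. After dividing by it, we obtain
$$\omega^+=\frac{L\omega+sb_c}\rho+O(\delta^2),\qquad\theta^+=\theta+\delta^2\varphi(\omega,\theta)+O(\delta^4),\tag{20}$$
with
$$\varphi(\omega,\theta)=\frac{3+\theta}\rho\Delta+\omega^T\operatorname{diag}(P(0),P(a))\,\omega.$$

*Sign of the drift.* For fixed $\theta$, the affine map $\omega\mapsto(L\omega+sb_c)/\rho$ has a unique fixed point $\Omega(\theta)$. By the determinant formula for a rank-one update, it is given by
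$$\Omega=\Delta_*\Big(\frac{b_0}{\rho-1},\frac{b_1}{\rho-q_l(a)}\Big),\qquad\Delta_*=\frac{(1-\rho)(q_l(a)-\rho)}{\det(\rho I-L)}\,s,$$
where $\Delta_*$ is the value of $\Delta$ at $\Omega$. Here $a$ is taken large enough that $q_l(a)>1$ on $[1,\theta_+]$. The spectral bound gives $0<\det(\rho I-L)\le9\rho^2/4$. Thus
$$\varphi(\Omega(\theta),\theta)=\Delta_*\Big(\frac{3+\theta}\rho+\Delta_*\Theta\Big),\qquad\Theta=\frac{P(0)b_0^2}{(1-\rho)^2}+\frac{P(a)b_1^2}{(q_l(a)-\rho)^2}.$$

Let $a\to\infty$ at $\theta=\theta_+$. Then $\Delta_*\to+\infty$ and $b_0\to0$, while $b_1^2\ge a$. The number $P(a)$ is negative of order $a^{2l-1}$, and $q_l(a)$ is of order $a^l$. Hence $\limsup\Theta<0$. Fix $a$ so large that $\varphi(\Omega(\theta_+),\theta_+)<0$.

With $a$ now fixed, $\Delta_*$ tends to $0$ through positive values as $\theta\downarrow1$. So there is $\theta_-\in(1,\theta_+)$ with $\varphi(\Omega(\theta_-),\theta_-)>0$.

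*The cone.* The norms $\|x\|_\theta=\sum_{j\ge0}(3/2)^j\|(L/\rho)^jx\|$ are continuous in $\theta$, and $L/\rho$ contracts them by a factor $2/3$. Consider the compact set
$$\mathcal S=\{(\omega,\theta):\ \theta_-\le\theta\le\theta_+,\ \|\omega-\Omega(\theta)\|_\theta\le\varepsilon\}.$$
Choose $\varepsilon$ so small that, on $\mathcal S$, $\varphi$ is positive near $\theta_-$ and negative near $\theta_+$. By (20), $\theta$ moves by $O(\delta^2)$, and it moves inward near both ends when $\delta$ is small. Also $\|\omega^+-\Omega(\theta^+)\|_{\theta^+}\le2\varepsilon/3+o(1)$ as $\delta\to0$. For small $\delta>0$, the set $\mathcal S$ is therefore mapped into its interior. The corresponding cone is trapping, with $\ell$ the third coordinate of $H\xi$.

### D. Larger $N$

Append coordinates $\tilde y$ on which $b=0$ and $A=a'I$. For odd $l$, let $a'$ be the value of $\nu_0$ at $\sigma_c$. For even $l$, let $a'=2$. The model multiplies $\tilde y$ by $\prod_{j<l}(1-a'/\nu_j)$.

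The cones above can be chosen with $\nu_0$ as close to $a'$ as we wish, while all $\nu_j$ and the ratio $\ell(T\xi)/\ell(\xi)$ stay bounded away from zero. The product then has modulus less than half this ratio. For small $\varepsilon$, the cone
$$\{(\xi,\tilde y):\ \xi\in\mathcal K,\ \|\tilde y\|\le\varepsilon\ell(\xi)\}$$
is trapping, because the new coordinates change each $\nu_j$ only by $O(\varepsilon^2)$. Lemma 6 completes the proof. ∎

## REFERENCES

[1] M. Castella and E. Moreau, "New kurtosis optimization schemes for MISO equalization," *IEEE Trans. Signal Processing*, vol. 60, no. 3, pp. 1319–1330, 2012.

[2] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: a deflation approach," *Signal Processing*, vol. 45, pp. 59–83, 1995.

[3] J. K. Tugnait, "Identification and deconvolution of multichannel linear non-Gaussian processes using higher order statistics and inverse filter criteria," *IEEE Trans. Signal Processing*, vol. 45, no. 3, pp. 658–672, 1997.

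[4] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: a contrast function approach," *Signal Processing*, vol. 81, pp. 883–887, 2001.

[5] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Quadratic higher-order criteria for iterative blind separation of a MIMO convolutive mixture of sources," *IEEE Trans. Signal Processing*, vol. 55, no. 1, pp. 218–232, 2007.

[6] M. Castella and E. Moreau, "A new method for kurtosis maximization and source separation," in *Proc. ICASSP*, 2010, pp. 2670–2673.

[7] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, pp. 311–337, 2019.

[9] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

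[10] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804, 2025.

[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Advances in Neural Information Processing Systems*, 2017.

[12] E. Florian, A. Chevreuil, and P. Loubaton, "Blind source separation of convolutive mixtures of non circular linearly modulated signals with unknown baud rates," arXiv:1102.2706, 2011.

[13] "Strict saddle avoidance and escape times in sparse optimization without strict complementarity," arXiv:2612.49702.

[14] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.
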